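\documentclass[conference,a4paper]{IEEEtran}

\usepackage{amsmath,amssymb}

\newcommand{\st}{s{\mathchar`-}t}
\newcommand{\defeq}{\stackrel{\triangle}{=}}
\newcommand{\coef}[2]{{\sf coef}\left(#1,#2\right)}
\newcommand{\lgst}{\lambda^{(s,t)}_{G}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}
\sloppy

\title{A Short Proof of a Bound on Minimum $\st$ Cut Capacity of Random
Multigraphs with Specified Degree Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rate at which two terminals of a network can communicate is set by
the lightest cut between them. Fujii and Wadayama gave an explicit lower
bound on the probability that this cut has at least a given capacity.
Their bound applies to the configuration model with any specified degree
distribution, randomly labeled vertices and i.i.d.\ integer edge
weights, and was derived from the input-output weight distribution of a
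code associated with the graph. In this paper, we prove the same bound
from one polynomial identity and a union bound. The argument also covers
terminals of prescribed degrees, which gives a bound that is never
weaker and is sometimes strictly stronger.
\end{abstract}

\section{Introduction}

By the max-flow min-cut theorem, the largest flow between two terminals
$s$ and $t$ equals the minimum $\st$ cut capacity \cite{Schrijver}. When
the links and their capacities are random, a designer needs the
probability that this quantity reaches a target rate. Concentration
results, such as those of Karger \cite{Karger} and Ramamoorthy et al.\
\cite{Ramamoorthy}, address this question for large networks with
independently sampled links.

Fujii and Wadayama \cite[Theorem 2]{FW} obtained a lower bound on this
probability for every network size and every specified degree
distribution; see also their journal paper \cite{FWjournal}. Their proof
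regards the cut space as a low-density generator-matrix (LDGM) code. It
builds a constraint graph, relates cuts to cut-sets by a linear map over
$\mathbb{F}_2$, and bounds the number of cut-sets by a three-parameter
weight distribution. It then averages this distribution, in the manner
of Hsu and Anastasopoulos \cite{Hsu}, by a symmetry reduction followed
by three conditional probability computations.

Cuts in such ensembles have also been analyzed for other purposes.
Bollob\'{a}s \cite{Bollobas} used a union bound over vertex sets to
study the expansion of random regular graphs. Can \cite[Sec.~2.1]{Can}
used the fact that the law of the size of a cut depends only on the
total degree of one side. Nozaki \cite[Theorem 1]{Nozaki} counted
bipartitions of unweighted regular hypergraphs with one polynomial
factor for each hyperedge. For hyperedges of size two, his factor is the
unit-weight case of the one in Lemma~\ref{lem} below.

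In this paper, we combine these ideas into a short, self-contained proof
of the theorem of Fujii and Wadayama. Like theirs, it is a first-moment
argument, and we keep their generating function for the degrees. The
simplification comes from two choices. First, we keep the degrees fixed
and let the terminals be random. The total degree of a vertex set is
then a constant, and the weight of a cut is independent of whether it
separates the terminals. Second, we average the edge weights inside a
product over the edges, so that no cut-set has to be enumerated or
conditioned on. The code, its weight distribution and the chain of
conditional probabilities are then not needed.

\section{Preliminaries}

This section fixes the notation and the random graph ensemble.

\subsection{Notation and definitions}

Let $G=(V,E,c)$ be an undirected graph with edge weights $c(e)$. Loops
and parallel edges are allowed. For $X\subseteq V$, the \emph{cut
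weight} $\omega(X)$ is the total weight of the edges with exactly one
end in $X$, and $\deg(X)$ is the sum of the degrees of the vertices in
$X$. For distinct $s,t\in V$, the \emph{minimum $\st$ cut weight} is
\[
 \lgst\defeq\min\{\omega(X)\mid s\in X,\ t\notin X\}.
\]
We write $\coef{g}{M}$ for the coefficient of a monomial $M$ in a
polynomial $g$. A binomial coefficient $\binom{a}{b}$ is zero unless $b$
is an integer with $0\le b\le a$.

\subsection{Random graphs with specified degree distribution}
\label{sec:ensemble}

Fix a set $V$ of $n\ge2$ vertices, of which $nd_i$ carry $i$ half-edges
each ($i\ge1$), where $\sum_i ind_i=2m$ is even. Fix also $m$ edges
$e_1,\ldots,e_m$, each with two ends called \emph{sockets}. Let $\mu$ be
a probability distribution on $\{1,\ldots,q\}$, and put
$f(z)\defeq\sum_{i=1}^q\mu(i)z^i$. The random graph $G$ is formed by
three independent choices.
\begin{enumerate}
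 \item The half-edges are attached to the sockets by a uniformly random
       bijection.
 \item The weights $c(e_1),\ldots,c(e_m)$ are drawn independently from
       $\mu$.
 \item The labels $1,\ldots,n$ are given to the vertices in a uniformly
       random order.
\end{enumerate}
The terminals $s$ and $t$ are the vertices that receive two specified
labels. Whichever labels are specified, $(s,t)$ is a uniformly random
ordered pair of distinct vertices, independent of the first two choices.

This is the weighted configuration model \cite{Newman}, and it is the
ensemble analyzed in \cite{FW}. The definition there leaves the sampling
rule partly implicit, but choices 1, 2 and 3 are those used in its
equations (15), (16) and (14), respectively. In particular, the graph is
not conditioned to be simple. For three vertices of degree two,
\cite[Eq.~(15)]{FW} cuts off a given vertex with probability $1/5$,
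although the only simple graph with these degrees is a triangle. We make
no claim about uniformly random simple graphs.

\section{Cut Weight Distribution}

The following lemma reads the weight distribution of every fixed cut
from a single polynomial.

\begin{lemma}
\label{lem}
In the ensemble of Section~\ref{sec:ensemble}, a fixed set
$X\subseteq V$ with $\deg(X)=h$ satisfies $\omega(X)=w$ with probability
\begin{equation}
 p(h,w)\defeq
 \frac{\coef{(1+2xf(z)+x^2)^m}{x^hz^w}}{\binom{2m}{h}}.
 \label{eq:p}
\end{equation}
\end{lemma}

\begin{IEEEproof}
For a set $S$ of sockets, let $W(S)$ be the total weight of the edges
with exactly one socket in $S$. Each edge contributes to $S$ no socket,
one of its two sockets, or both. Hence
\[
 \sum_S x^{|S|}z^{W(S)}=\prod_{j=1}^m\bigl(1+2xz^{c(e_j)}+x^2\bigr).
\]
The factors are independent, so the right-hand side has expectation
$(1+2xf(z)+x^2)^m$. Comparing coefficients shows that $p(h,w)$ is the
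average of $\Pr(W(S)=w)$ over the $\binom{2m}{h}$ sets $S$ of size $h$.
The sockets attached to $X$ form a uniformly random set $S$ of this
size, independent of the weights, and $\omega(X)=W(S)$.
\end{IEEEproof}

\section{Minimum $\st$ Cut Weight}

We now sum Lemma~\ref{lem} over the vertex sets.

\subsection{Lower bound over the ensemble}

The next statement is the main theorem of \cite{FW}.

\begin{theorem}[Fujii and Wadayama]
\label{thm:main}
In the ensemble of Section~\ref{sec:ensemble}, for any two distinct
terminal labels and any positive integer $\delta$,
\begin{align}
 &\Pr(\lgst\ge\delta)\notag\\
 &\ge1-\sum_{w=0}^{\delta-1}\sum_{u=1}^{n-1}\sum_{v=0}^{m}
 \frac{2^vu(n-u)\binom{m}{v}\coef{f(z)^v}{z^w}}{n(n-1)}\notag\\
 &\qquad\times\sum_{h=0}^{2m}
 \frac{\binom{m-v}{\frac{h-v}{2}}
 \coef{\prod_{i\ge1}(1+x^iy)^{nd_i}}{x^hy^u}}{\binom{2m}{h}}.
 \label{eq:main}
\end{align}
\end{theorem}

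\begin{IEEEproof}
If $\lgst<\delta$, then some set $X$ has $s\in X$, $t\notin X$ and
$\omega(X)<\delta$. The pair $(s,t)$ is uniform and independent of
$\omega(X)$, so the union bound and Lemma~\ref{lem} give
\begin{multline}
 \Pr(\lgst<\delta)\\
 \le\sum_{w=0}^{\delta-1}\sum_{X\subseteq V}
 \frac{|X|(n-|X|)}{n(n-1)}\,p(\deg(X),w).
 \label{eq:union}
\end{multline}
The right-hand side is exactly the sum subtracted in \eqref{eq:main}.
Indeed, the number of sets $X$ with $|X|=u$ and $\deg(X)=h$ is the
coefficient of $x^hy^u$ in $\prod_{i\ge1}(1+x^iy)^{nd_i}$, and the
binomial theorem applied to $(2xf(z)+(1+x^2))^m$ gives
\[
 p(h,w)=\sum_{v=0}^m
 \frac{2^v\binom{m}{v}\binom{m-v}{\frac{h-v}{2}}
 \coef{f(z)^v}{z^w}}{\binom{2m}{h}}.
\]
Taking complements completes the proof.
\end{IEEEproof}

The same computation recovers \cite[Theorem 1]{FW}. The $w$th term of
\eqref{eq:union} is the expected number of sets $X$ with $s\in X$,
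$t\notin X$ and $\omega(X)=w$. Every $\st$ cut-set of weight $w$ is the
edge boundary of such a set, so this term bounds the expected number of
those cut-sets.

\subsection{Terminals of prescribed degrees}

Since Lemma~\ref{lem} does not involve the labels, it also applies to
two fixed vertices of known degrees. For distinct $a,b\in V$ and a
positive integer $\delta$, put
\begin{align*}
 g_{a,b}(x)&\defeq x^{\deg(a)}
   \prod_{r\in V\setminus\{a,b\}}\bigl(1+x^{\deg(r)}\bigr),\\
 U_{a,b}&\defeq\sum_{w=0}^{\delta-1}\sum_{h=0}^{2m}
   \coef{g_{a,b}(x)}{x^h}\,p(h,w).
\end{align*}

\begin{theorem}
\label{thm:fixed}
In the ensemble of Section~\ref{sec:ensemble},
$\Pr(\lambda_G^{(a,b)}\ge\delta)\ge1-U_{a,b}$ for all distinct
$a,b\in V$. Consequently,
\begin{equation}
 \Pr(\lgst\ge\delta)\ge
 \sum_{a\ne b}\frac{\max\{0,\,1-U_{a,b}\}}{n(n-1)},
 \label{eq:refined}
\end{equation}
where the sum is over ordered pairs. This bound is at least as large as
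the bound \eqref{eq:main}.
\end{theorem}

\begin{IEEEproof}
The polynomial $g_{a,b}$ counts the sets $X$ with $a\in X$ and
$b\notin X$ by total degree. Thus $U_{a,b}$ is the sum of
$\Pr(\omega(X)<\delta)$ over these sets, and the first claim is the
union bound. Since probabilities are non-negative, averaging over
$(a,b)$ gives \eqref{eq:refined}. Each $X$ occurs for $|X|(n-|X|)$
pairs, so the average of $U_{a,b}$ is the right-hand side of
\eqref{eq:union}. Replacing each maximum by $1-U_{a,b}$ therefore gives
\eqref{eq:main}.
\end{IEEEproof}

\section{Numerical Result}

The following example can be checked by hand. Take three vertices of
degrees $1$, $2$ and $3$, with unit weights, so that $m=3$ and $f(z)=z$.
Expanding $(1+2xz+x^2)^3$ gives
\[
\begin{array}{c|ccccc}
 h      & 1 & 2   & 3   & 4   & 5\\ \hline
 p(h,0) & 0 & 1/5 & 0   & 1/5 & 0\\
 p(h,1) & 1 & 0   & 3/5 & 0   & 1
\end{array}
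\]
The six non-empty proper vertex sets have total degrees $1,2,3,3,4,5$,
and each has the factor $1/3$ in \eqref{eq:union}. For $\delta=2$, we
have $U_{a,b}=4/5$ when $a$ and $b$ are the vertices of degrees $2$ and
$3$, and $U_{a,b}\ge1$ otherwise.

The exact probabilities come from the $15$ equally likely pairings of
the half-edges. Six give a double edge with a pendant edge, six give a
path with a loop at one end, and three cut off the vertex of degree $2$.
The results for $\Pr(\lgst\ge\delta)$ are as follows.
\[
\begin{array}{c|ccc}
 \delta & \text{bound \eqref{eq:main}} & \text{bound \eqref{eq:refined}}
        & \text{exact value}\\ \hline
 1 & 13/15 & 13/15 & 13/15\\
 2 & -1/5  & 1/15  & 2/15
\end{array}
\]
Thus \eqref{eq:main} can hold with equality, and \eqref{eq:refined} can
be positive where \eqref{eq:main} gives no information.

\section{Conclusion}

For the weighted configuration model, the bound of Fujii and Wadayama is
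the union bound \eqref{eq:union} with the polynomial $(1+2xf(z)+x^2)^m$
expanded. Proving it in this form requires no coding theory, and shows
that the random labeling serves only to average over the two terminals.
Postponing that average gives the refinement in
Theorem~\ref{thm:fixed}.

\end{document}
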